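# Sharp exponential error estimates for symplectic splitting methods for the Schrödinger equation

Claude

*Autonomous unpublished manuscript*

## Abstract

After discretization in space, the Schrödinger equation with a time independent Hamiltonian becomes $i\,du/dt=Hu$, with $H$ real and symmetric. Blanes, Casas and Murua bounded the error of an $m$-stage symplectic splitting method for this system by a phase error, which grows linearly in time, plus a bounded term. The coefficients of the two terms were then made small by numerical optimization.

We study how small these coefficients can be as $m\to\infty$, for real methods and a fixed scaled time step $\theta'=\tau\rho(H)/m$. For every $\theta'$ below the stability barrier $2$ and every fixed order, we prove that there are stable methods whose coefficients are at most $e^{-\alpha m}$ and $e^{-\beta m}$, with $\alpha,\beta>0$. In the range $\beta\le\alpha\le2\beta$ we determine the possible exponents, apart from borderline cases, in terms of three explicit integrals. This gives the exact exponential rate of the best $m$-stage method. We also find the optimal exponent of the phase error alone.

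## 1 Introduction

Spectral and finite difference discretizations of the Schrödinger equation with a real, time independent potential lead to
$$i\frac{du}{dt}=Hu,\qquad u(0)=u_0, \tag{1}$$
where $H$ is a real symmetric matrix with large spectral radius $\rho(H)$. A standard way to approximate $e^{-itH}u_0$ by matrix-vector products is the Chebyshev expansion [10]. Symplectic splitting methods [1, 6] use the same products, but update the real and imaginary parts of $u$ alternately.

The basic error estimate for these methods is due to Blanes, Casas and Murua [2], and is recalled below as Theorem 1. It contains two coefficients, $\mu_k$ and $\nu_k$, which must be computed for each method. In [3] the same authors refined the analysis and optimized methods with up to 60 stages and scaled time steps up to 1.4. In their experiments these were 1.4 to 2 times faster than the Chebyshev method. The recent bounds of [4] concern splittings into unitary flows, and do not cover this class. To our knowledge, it has not been proved that $\mu_k$ and $\nu_k$ can both be made exponentially small up to the stability barrier, nor has the best rate been identified.

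We show that, for each scaled time step $\theta'\in(0,2)$, each order $r$ and all large $m$, there is a stable $m$-stage method with
$$\|u_n-u(t)\|\le e^{-\beta m}\,\frac{t\|H^{k+1}u_0\|+\|H^ku_0\|}{\rho(H)^k},\qquad k=0,\dots,r,$$
provided that $\beta$ is less than an explicit number $\beta_*(\theta')>0$. For $\beta>\beta_*(\theta')$ and large $m$, no method with real coefficients satisfies this estimate. Our main theorem also allows different exponents in the two terms.

The description of a method by two polynomials, the conditions for stability at resonances, and the factorization by polynomial division come from [1, 2]. The use of potential theory to find approximation rates is classical [5], and our construction uses Hörmander's method for the $\bar\partial$ equation [7]. What is new is the extremal problem imposed by symplecticity, its solution, and the proof that stable splitting methods realize it.

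Section 2 recalls the methods and the known estimate. Section 3 states the results and proves the lower bounds, and Section 4 constructs the methods. Section 5 compares the optimal rate with the Chebyshev method and with the schemes of [3]. Section 6 lists some open points.

## 2 Time discretization by splitting

Let
$$U(y)=\begin{pmatrix}1&y\\0&1\end{pmatrix},\quad L(y)=\begin{pmatrix}1&0\\-y&1\end{pmatrix},\quad O(y)=\begin{pmatrix}\cos y&\sin y\\-\sin y&\cos y\end{pmatrix}.$$
The flow of (1) acts on $(\operatorname{Re}u,\operatorname{Im}u)$ by $O(tH)$. An *$m$-stage method* replaces $O(\tau H)$ by $K(\tau H)$, where
$$K(y)=\begin{pmatrix}K_1&K_2\\K_3&K_4\end{pmatrix}=U(a_{m+1}y)L(b_my)U(a_my)\cdots L(b_1y)U(a_1y),\qquad a_j,b_j\in\mathbb R .$$
We call the factors *shears*. The outer factors of consecutive steps merge, so a step costs $2m$ real matrix-vector products. The method has order $r$ if $K(y)=O(y)+\mathcal O(y^{r+1})$.

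Put
$$p=\tfrac12(K_1+K_4),\quad q=\tfrac12(K_2-K_3),\quad P=p+iq,\quad Q=\tfrac12(K_1-K_4)+\tfrac i2(K_2+K_3).$$
Then $p$ is even, $q$ is odd and $\deg P\le2m+1$. For real $y$, the matrix $K(y)$ acts on $\mathbb C$ by $z\mapsto\bar Pz+Q\bar z$. Hence, as in [3],
$$|P|^2=1+|Q|^2,\qquad \|K(y)-O(y)\|=|P-e^{iy}|+|Q|. \tag{2}$$

The stability threshold $y_*$ is the largest number such that the powers of $K(y)$ are bounded for each $|y|<y_*$. Consistent methods have $y_*\le2m$ [2]. On the stability interval,
$$K(y)=O(\phi(y))+\sin\phi(y)\,E(y),$$
where $\phi$ is continuous and odd, $\cos\phi=p$, and $\sin\phi$ has the sign of $q$. Set
$$\Theta=(p^2+q^2-1)/q^2 .$$
Since $\|E\|=(|q-\sin\phi|+|Q|)/|\sin\phi|$, we have
$$e^{i\phi}=p+iq\sqrt{1-\Theta},\qquad \|E\|\le2\sqrt\Theta\quad\text{when }\Theta\le\tfrac14. \tag{3}$$
Finally, let $\|u\|_k=\||H|^ku\|$ and
$$\mu_k(\theta)=\sup_{0<y\le\theta}\Big|\frac{\phi(y)}y-1\Big|\Big(\frac\theta y\Big)^k,\qquad \nu_k(\theta)=\sup_{0<y\le\theta}\|E(y)\|\Big(\frac\theta y\Big)^k.$$

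**Theorem 1** ([2, Theorem 5 of the arXiv version]). *For a method of order $r$, let $\tau\rho(H)=\theta<y_*$, $t=n\tau$ and $0\le k\le r$. The result $u_n$ of $n$ steps satisfies*
$$\|u_n-u(t)\|\le\frac{t\mu_k(\theta)\|u_0\|_{k+1}+\nu_k(\theta)\|u_0\|_k}{\rho(H)^k}.$$

Reaching time $t$ takes $2t\rho(H)/\theta'$ products, where $\theta'=\theta/m$. We therefore fix $\theta'\in(0,2)$ and put $\theta=\theta'm$, so that increasing $m$ does not change the cost per unit time.

## 3 Analysis of splitting methods with many stages

Throughout, $w=x+is$, $I=[-1,1]$ and $f^*(w)=\overline{f(\bar w)}$. The letters $C$ and $\kappa$ denote positive constants independent of $m$, which may change from line to line.

### 3.1 Theoretical analysis

Let $\lambda,\sigma>0$ and $1\le c\le X$. Put $\zeta=\sqrt{X^2-c^2}$ and $\xi=\sqrt{c^2-w^2}$ (principal branch), and define
$$h(w)=\lambda-\sigma\xi-\frac{2\sigma}\pi\int_0^\zeta\frac{t^2\,dt}{t^2+\xi^2}=\lambda-\frac{2\sigma}\pi\Big(\zeta+\xi\arctan\frac\xi\zeta\Big). \tag{4}$$
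For $X=c$ this means $h=\lambda-\sigma\xi$. For $X>c$ the second expression is even in $\xi$, so $h$ is real analytic on $(-X,X)$. The three integrals that govern the error are
$$A(c,X)=\int_0^\infty\frac{\max(h(is),0)}{\sqrt{1+s^2}}\,ds,\qquad Z(c,X)=\int_1^X\frac{h(x)\,dx}{\sqrt{x^2-1}},\qquad d(c)=2\sigma\int_1^c\sqrt{\frac{c^2-x^2}{x^2-1}}\,dx. \tag{5}$$
The function $d$ increases continuously from $0$ to $\infty$. For fixed $X$ and real $w^2<X^2$,
$$\frac{\partial h}{\partial(c^2)}=-\frac\sigma\pi\,\frac{\arctan(\xi/\zeta)}\xi<0 .$$
Thus $A$ and $Z$ are nonincreasing in $c$. We write $C_\lambda(\sigma)=A(1,1)$. It vanishes for $\lambda\le\sigma$, and otherwise
$$C_\lambda(\sigma)=\lambda\operatorname{arcosh}\frac\lambda\sigma-\sqrt{\lambda^2-\sigma^2}=\int_1^{\lambda/\sigma}\sqrt{\lambda^2-\sigma^2t^2}\,\frac{dt}t. \tag{6}$$

In the upper half-plane, with $\sqrt{z^2-1}\sim z$ at infinity, define
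$$V(w)=\int_1^w\frac{h(z)\,dz}{\sqrt{z^2-1}},\qquad v=\operatorname{Re}V,\qquad D(w)=\operatorname{Re}\int_c^w\frac{2\sigma\xi(z)\,dz}{\sqrt{z^2-1}}.$$
Extend $v$ and $D$ evenly in $s$. They are continuous, even in $x$, and harmonic off the real axis. Put
$$v_0=v+D,\qquad v_\pm=v+\max(D,0)\,\mathbf 1_{\{\pm s>0\}} .$$
Up to a constant, $v_+$, $v_-$ and $v_0$ will give the exponential sizes of $F$, $F^*$ and $F+F^*$, where $F$ is the relative error of $P$.

**Lemma 2.** *Assume $A=A(c,X)>0$.*

*(i) On $I$, $v=0$ and $D=-d(c)$. On the real axis, $D<0$ for $1<|x|<c$ and $D=0$ for $|x|\ge c$. Also $D(w)\ge0$ if $|x|\ge c$ or $|w|$ is large. At infinity,*
$$v=\lambda\log|w|-\sigma|s|+\mathcal O(1),\qquad D=2\sigma|s|+\mathcal O(1).$$

*(ii) The function $v$ is harmonic across $1<|x|<X$, $v_0$ across $1<|x|<c$, and $v_\pm$ across $|x|>X$. On the upper side of $(-1,1)$, $\partial_sv>0$ and $\partial_sv_0>2\sigma$. The functions $v_0,v_\pm$ are subharmonic in $\mathbb C$.*

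*(iii) Off $I$, $v$ is strictly increasing in $|x|$. There is $s_0>0$ with $v(is_0)=A$, $V'(is_0)=0$ and $V''(is_0)>0$.*

**Proof.** As a function of $\xi>0$, $h$ has negative derivative. So $A>0$ implies $h>0$ on $[-c,c]$, and $h(is)$ has exactly one positive zero $s_0$, which is simple. This proves the last assertion.

Part (i) follows from the boundary values of the integrands, the inequality $\partial_sD=2\sigma\operatorname{Re}\sqrt{(c^2-w^2)/(1-w^2)}>0$ for $s>0$, and the expansions
$$V'=i\sigma+\lambda/w+\mathcal O(w^{-2}),\qquad \xi/\sqrt{w^2-1}=-i+\mathcal O(w^{-2}).$$

For (ii), compute normal derivatives on the upper side of the axis. On $(-1,1)$ we have $\partial_sv=h/\sqrt{1-x^2}$ and $\partial_sD\ge2\sigma$. Next, $\partial_sv=0$ on $(1,X)$ and $\partial_sD=0$ on $(1,c)$. On $(X,\infty)$, the first form in (4) gives $\partial_sv=-\frac12\partial_sD$, so $v_\pm$ is $C^1$ there. On $(c,X)$ we have $\partial_sD>0$. Thus the jumps of $\partial_sv_0$ and $\partial_sv_\pm$ across the axis are nonnegative. Off the axis these functions are maxima of harmonic functions, and the finitely many remaining points are removable.

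For (iii), consider $\partial_xv=\operatorname{Re}V'$ in the first quadrant. It vanishes on the imaginary axis, on $(0,1)$ and at infinity. It is positive on $(1,\infty)$, since for $t=\sqrt{x^2-c^2}>0$,
$$\operatorname{Re}h(x)=h(c)+\frac{\sigma t}\pi\log\Big|\frac{\zeta+t}{\zeta-t}\Big|>0 .$$
Its singularities are at worst $|w-1|^{-1/2}$ and $\log|w-X|$. The Phragmén–Lindelöf principle gives positivity inside the quadrant. ∎

### 3.2 Error estimates

We call $(\alpha,\beta)$ *attainable* if, for every integer $r\ge1$ and all sufficiently large $m$, there is an $m$-stage method of order $r$ with
$$y_*>\theta'm,\qquad \mu_k(\theta'm)\le e^{-\alpha m},\qquad \nu_k(\theta'm)\le e^{-\beta m}\qquad(0\le k\le r).$$
By Theorem 1, such a method satisfies
$$\|u_n-u(t)\|\le\frac{t\,e^{-\alpha m}\|u_0\|_{k+1}+e^{-\beta m}\|u_0\|_k}{\rho(H)^k},\qquad t=n\tau,\quad \tau=\frac{\theta'm}{\rho(H)}, \tag{7}$$
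for every real symmetric $H\ne0$, every $u_0$ and every $n\geq1$.

**Theorem 3.** *Let $0<\theta'<2$ and $0<\beta\le\alpha\le2\beta$. Evaluate (5) at $\lambda=2$, $\sigma=\theta'$.*

*(a) The pair $(\alpha,\beta)$ is attainable if there are $1\le c\le X$ such that*
$$\alpha<A(c,X),\qquad\alpha<Z(c,X),\qquad2\beta-\alpha<d(c). \tag{8}$$

*(b) Suppose that, for some $k\ge0$ and infinitely many $m$, an $m$-stage method satisfies (7) for all $H,u_0,n$. Then (8) holds with non-strict inequalities for some $1\le c\le X$.*

*(c) Let $\beta_*(\theta')=\sup_{1\le c\le X}\min\{A(c,X),Z(c,X),d(c)\}$. Then $\beta_*(\theta')>0$, the pair $(\beta,\beta)$ is attainable for $\beta<\beta_*(\theta')$, and*
$$\lim_{m\to\infty}\frac1m\log\ \inf_K\ \sup_{|y|\le\theta'm}\|K(y)-O(y)\|=-\beta_*(\theta'),$$
*where the infimum runs over all $m$-stage methods, stable or not.*

Over very long times the phase error dominates. Its optimal exponent is that of Chebyshev approximation of degree $2m$.

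**Theorem 4.** *Let $0<\theta'<2$. If $0<\alpha<C_2(\theta')$, then $(\alpha,\beta)$ is attainable for some $\beta>0$. If $\alpha>C_2(\theta')$ and $m$ is large, no $m$-stage method with $y_*>\theta'm$ has $\mu_0(\theta'm)\le e^{-\alpha m}$.*

The negative part of Theorem 4 is the classical bound. The Chebyshev coefficient of index $2m+2$ of $\cos\theta x-p(\theta x)$ is $\pm2J_{2m+2}(\theta)$. Hence $|J_{2m+2}(\theta)|\le\theta\mu_0(\theta)$, while Debye's formula [9, §10.19] gives $m^{-1}\log J_{2m+2}(\theta'm)\to-C_2(\theta')$.

The existence statements are proved in Section 4.

**Proof of Theorem 3(b).** Put $\sigma=\theta'$ and $F(w)=P(\theta w)e^{-i\theta w}-1$.

*Step 1: bounds on $I$.* Apply (7) to $H=\operatorname{diag}(y,\theta)$ with $|y|\le\theta$. For $n\le n_1=\lceil e^{(\alpha-\beta)m}\rceil$ it gives
$$\|K(y)^n-O(ny)\|\le\epsilon:=(2\theta+1)e^{-\beta m}.$$
Let $P_n,Q_n$ be associated with $K^n$, and put $z_n=P_ne^{-iny}$. By (2), $|z_n-1|$ and $|Q_n|$ are at most $\epsilon$. Since $P_{n+1}=PP_n+\bar QQ_n$, we have $|z_{n+1}-z_n-Fz_n|\le\epsilon^2$. Summing over $0\le n<n_1$ gives $n_1(1-\epsilon)|F|\le\epsilon+n_1\epsilon^2$. Also $2\operatorname{Re}F=|Q|^2-|F|^2$. As $\alpha\le2\beta$, we obtain
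$$|F|\le Cm^2e^{-\alpha m},\qquad|F+F^*|\le Cm^2e^{-2\beta m}\quad\text{on }I. \tag{9}$$

*Step 2: subharmonic limits.* We use the following compactness theorem [8, Theorem 4.1.9]. A sequence of subharmonic functions on $\mathbb C$ that is locally uniformly bounded above has a subsequence converging either in $L^1_{\rm loc}$ to a subharmonic function, or locally uniformly to $-\infty$. If $g_m\to g$ in this sense, then $\limsup\sup_{\mathcal K}(g_m-f)\le\sup_{\mathcal K}(g-f)$ for compact $\mathcal K$ and continuous $f$ (Hartogs' lemma).

Bernstein's inequality gives $|P(\theta w)|\le2(1+2|w|)^{2m+1}$. So, along a subsequence,
$$\tfrac1m\log|F|\to g,\qquad\tfrac1m\log|F+F^*|\to g_0,\qquad\tfrac1m\log|1+F|\to g_1,$$
with
$$g_1\le2\log(1+2|w|)+\sigma s,\qquad g_0\le2\log(1+2|w|)+\sigma|s|. \tag{10}$$
Each of $g,g^*,g_0$ is at most the maximum of the other two, and $\max(g,0)=\max(g_1,0)$. By (9) and the two-constants theorem, $g\le-\alpha$ and $g_0\le-2\beta$ on $I$.

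Let $x_m>1$ be the first positive point where $|F|=2$. We may assume $x_m\to x_*\in[1,\infty]$. If $x_*$ is finite, Hartogs' lemma gives $g(x_*)\ge0$.

*Step 3: the effect of $|P|\ge1$.* Write $\hat f(x+is)=f(x-i|s|)$. We claim that $\hat g$ is subharmonic across $(-x_*,x_*)$.

On $(-x_m,x_m)$ we have $|F|<2$ and $|1+F|\ge1$, so $F$ is never negative. For $\delta>0$, the function $F+\delta$ therefore has a continuous argument in $(-\pi,\pi)$ there. By the Cauchy–Riemann equations, the Laplacian of $\log|\hat F+\delta|$ is a positive measure plus $2\partial_x\arg(F+\delta)\,dx$ on the axis. Let $\psi\ge0$ be a test function supported in $|x|<x_*$. For large $m$, integrating by parts and letting $\delta\to0$ gives
$$\int\log|\hat F|\,\Delta\psi\ge-2\pi\int|\partial_x\psi(x,0)|\,dx .$$
Divide by $m$ to get $\Delta\hat g\ge0$. Since $g$ is subharmonic, its value at a point is the limit of its means over small half-discs. So $\hat g$ equals its subharmonic representative, and the claim follows.

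*Step 4: comparison.* Take $\lambda>2$ and $1\le c\le X$ with
$$d(c)\le2\beta-\alpha,\qquad X\le\max(c,x_*). \tag{11}$$
We prove that
$$A>0\quad\Longrightarrow\quad\alpha\le A\ \text{ and }\ g\le v-\alpha\text{ on }\mathbb R. \tag{12}$$
Put $N_1=\hat g-v$, $N_0=g_0-v_0$ and $N=\max(N_0,N_1)$. Then $N\le-\alpha$ on $I$. Moreover, $N$ is subharmonic off $I$. This is clear off the real axis, and on the axis there are four cases.

- Near $1<|x|<c$ we have $v_0<v$. Hence $N=\max(g-v,g_0-v_0)$, with $v$ and $v_0$ harmonic.
- At $c\le|x|<X$, $|x|>1$, we have $N(x)=N_1(x)$. By Step 3, $N_1$ is subharmonic nearby, so $N$ has the sub-mean value property at $x$.
- Near $|x|>X$ we have $D\ge0$. Hence $N=\max(g-v_+,g^*-v_-)$, with $v_\pm$ harmonic.
- If $X>1$, the points $\pm X$ are removable. Indeed, $N$ is upper semicontinuous, and $N_0,N_1$ equal the limits of their means there.

Let $\Sigma=\{|s|\le s_0\}$ and put
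$$M=\max\Big(\sup_\Sigma N_1,\ \sup_{\mathbb C}N_0\Big),\qquad M_1=\max(M,-A).$$
By (10) and $\lambda>2$, the functions $N_1|_\Sigma$, $N_0$ and $\hat g_1-v$ tend to $-\infty$ at infinity. In particular $M$ is attained. Assertion (12) follows once we show $M_1\le-\alpha$.

Suppose $M_1>-\alpha$. The strong maximum principle and the bound on $I$ give $N<M_1$ in the interior of $\Sigma$, and $N_0<M_1$ everywhere. On the line $s=s_0$ we have $v\ge A$, so $\hat g_1-v\le M_1$ there. By the maximum principle this also holds above the line. Consequently
$$N_1\le\max(M_1,-v)\qquad(s\ge s_0).$$
At a point of the line where $v>-M_1$, we thus have $N_1\le M_1$ in a full neighbourhood. Equality at that point would make $N_1$ locally constant, which contradicts the strict inequality below the line. So $N_1<M_1$ at all such points.

If $M>-A$, this covers the whole line, and $M$ is not attained, a contradiction.

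Otherwise $M_1=-A$. Let $\Gamma$ be the line $s=s_0$ with a small detour below $is_0$. Then $N_1<-A$ on $\Gamma$. Use Hartogs' lemma on a bounded part of $\Gamma$, and the bound $|F^*e^{-mV}|\le|w|(C|w|^{2-\lambda})^m$ on its tails. This yields
$$\Big|\int_\Gamma F^*e^{-mV}dw\Big|\le e^{-(A+\kappa)m}.$$
On the other hand, $(1+F^*)e^{-mV}=\mathcal O(|w|^{2m+1-\lambda m})$ in the upper half-plane, so its integral over $\Gamma$ vanishes for large $m$. By Lemma 2(iii) and Laplace's method, $|\int_\Gamma e^{-mV}dw|\sim Cm^{-1/2}e^{-Am}$. These three facts are incompatible, and (12) is proved.

*Step 5: conclusion.* Define $c$ by $d(c)=2\beta-\alpha$. Move the parameters along the diagonal from $(1,1)$ to $(c,c)$, and then increase $X$ towards $\max(c,x_*)$. Condition (11) holds along this path, and $A(1,1)>0$. By (12), the continuous function $A$ takes no value in $(0,\alpha)$, so $A\ge\alpha$ throughout.

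Since $A=0$ for large $X$, it follows that $x_*<\infty$. For $X=\max(c,x_*)$ we get $\alpha\le A$ and
$$0\le g(x_*)\le v(x_*)-\alpha\le Z-\alpha .$$
The numbers $c$ and $X$ do not depend on $\lambda$. Let $\lambda\downarrow2$. ∎

## 4 On the construction of methods with optimal exponents

Fix $r\ge1$. Given $0<y_1<\dots<y_l$, put $\omega(y)=\prod_j(y^2-y_j^2)$. We look for real polynomials $p$ (even) and $q$ (odd), with $\deg p<\deg q$ and $2l+2r+3\le\deg q$, such that
$$\begin{gathered}P=e^{iy}+\mathcal O(y^{2r+2}),\qquad q(y_j)=0,\qquad p(y_j)=(-1)^j,\qquad(-1)^jp''(y_j)<0,\\ p^2+q^2-1=y^{2r+2}\omega^2R\quad\text{for a polynomial }R.\end{gathered} \tag{13}$$
We call the pair *admissible* if in addition $R>0$ on $\mathbb R$.

### 4.1 From polynomials to splitting methods

Polynomial division, as in [1], produces shears only when all quotients have degree one. We show that this can be arranged without losing stability or order.

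**Lemma 5.** *There is an integer $\ell_r$, depending only on $r$, with the following property. For each admissible pair $(p,q)$ there are products $K$ of at most $\deg q+\ell_r$ shears, of order $r$, with half trace $p$ and $K(y_j)=(-1)^j\mathrm{Id}$, such that $\frac12(K_2-K_3)$ is arbitrarily close to $q$ coefficientwise.*

**Proof.** *A first matrix.* Adding a small multiple of $y^{2r+3}\omega$ to $q$ preserves admissibility. We may thus assume that $q\ne0$ on the set $\mathcal Z$ of complex zeros of $p^2-1$ other than $0,\pm y_j$.

Write $p^2+q^2-1=|Q|^2$ on $\mathbb R$, giving $Q$ the zeros in the upper half-plane and each real zero with half its multiplicity. Normalize $Q$ so that $Q(-y)=\overline{Q(y)}$ and its leading coefficient is that of $P$. Then $P,Q$ define a polynomial matrix $K$ of determinant one and order $r$, with $K(y_j)=(-1)^j\mathrm{Id}$. We have $\deg K_2=\deg q=:2n+1$ and $\deg K_1,\deg K_4\le2n$. The identity
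$$K_2K_3=p^2-1-(K_1-p)^2 \tag{14}$$
and (13) show that $0,\pm y_j$ are simple zeros of $K_2$.

Conjugation by $U(\epsilon y)$ replaces $K_2$ by $K_2+\epsilon y(K_4-K_1)-\epsilon^2y^2K_3$. The matrix $K$ is not scalar on $\mathcal Z$. A small such conjugation therefore makes $K_2\ne0$ on $\mathcal Z$, and keeps the degree bounds.

*Moving the zeros.* Put $z=y^2$, and call the $n+1$ zeros of $yK_2$, as a polynomial in $z$, the nodes. The nodes $0,y_1^2,\dots,y_l^2$ are *fixed* and the others are *free*. By (14), at each free node $K_1$ agrees, to the multiplicity of the node, with an analytic branch $\varkappa(z)$ of $p\pm\sqrt{p^2-1}$. At the fixed nodes put $\varkappa=p=\pm1$.

Move the free nodes slightly, keeping the configuration invariant under conjugation. Redefine $K_2$ with the same leading coefficient, define $K_1$ by interpolating $\varkappa$, put $K_4=2p-K_1$, and define $K_3$ by (14). The result is a nearby real polynomial matrix with the same parity, determinant and trace. The right side of (14) still has a double zero at $y_j$, so $K(y_j)=(-1)^j\mathrm{Id}$.

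Apply Euclid's algorithm to the coprime polynomials $K_2,K_1$. If a degree drops by more than one, it drops by at least three. The extended algorithm then gives nonzero polynomials $f_1,f_2$ of equal parity with
$$f_1K_1\equiv f_2\pmod{K_2},\qquad\deg f_1+\deg f_2\le2n-2 .$$
So, for some $i$, the square matrix with rows
$$(\varkappa,\varkappa z,\dots,\varkappa z^{i-1},1,z,\dots,z^{n'-i-1}) \tag{15}$$
is singular. Here $z$ runs over all nodes if $f_1,f_2$ are even ($n'=n+1$), and over the nonzero nodes if they are odd ($n'=n$).

None of these determinants vanishes identically in the free nodes. First, the rows of the fixed nodes are independent. A relation with coefficients $c_j$ would force at least $n'-i$ sign changes in $(c_j)$ and at least $i$ in $((-1)^jc_j)$, whereas the two sequences together have at most $n'-1$. Second, $\varkappa$ is not rational. Otherwise $\varkappa+1/\varkappa=2p$ would leave it without finite zeros or poles, and $p$ would be constant. The entries of (15) are thus independent functions on any disc, and we can choose the free rows one at a time to be independent of the preceding ones.

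The determinants are holomorphic in the free nodes, and conjugation-invariant configurations contain an open subset of a real form of the parameter space. Hence an arbitrarily small real perturbation makes all the determinants nonzero.

Euclid's algorithm now has $2n+1$ odd linear quotients. They give a product $S$ of $2n+1$ shears with the same first row as $K$, so $K=L(f)S$ for a polynomial $f$. Comparing degrees in the lower right entry gives $f=0$.

*Restoring the order.* The matrix $K$ is close to one of order $r$ and has the same trace. A constant diagonal conjugation near the identity, which maps shears to shears, gives $K'(0)=J:=O'(0)$.

Suppose $K=O(y)+y^jB+\mathcal O(y^{j+1})$, with $2\le j\le r$ and $B$ small. For even $j$, $B$ is diagonal and traceless. For odd $j$, $B$ is off-diagonal and symmetric, because $p^2+q^2-1=\mathcal O(y^{2j})$ gives $q=\sin y+\mathcal O(y^{2j-1})$. In both cases $B=-[B',J]$, where $B'$ is a small multiple of $U'(0)$ or of $\operatorname{diag}(1,-1)$, respectively.

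Start from $U(y)$ and take group commutators alternately with $L(y)$ and $U(y)$. After rescaling $y$, and inverting if necessary, this gives a product of shears $\mathrm{Id}+y^{j-1}B'+\mathcal O(y^j)$. Its length depends only on $j$, and it tends to $\mathrm{Id}$ as $B\to0$. Conjugation by it removes $B$, and preserves $p$ and $K(y_j)$. Induction on $j$ completes the proof. ∎

### 4.2 Construction of the polynomials

**Proposition 6.** *Let $0<\theta'<\sigma$, $1<c<X$, $d(c)<a<A(c,X)$ and $\epsilon>0$. Let $n_0=n_0(m)$ be odd, with $n_0/m\to\lambda_1>\lambda$. Put $l=\lceil\theta'm/\pi\rceil$ and $Y=(l+\frac12)\pi$. For large $m$ there are $p,q$ satisfying (13), with $\deg q=n_0$ and $y_j=j\pi+o(1)$ uniformly in $j$, such that on $[-Y,Y]$ we have $R>0$, $q-\sin y=o(1)$ in $C^1$, and*
$$|P-e^{iy}|\le|y/Y|^{2r+2}e^{-(a-\epsilon)m},\qquad\Theta\le|y/Y|^{2r}e^{-(a+d(c)-\epsilon)m}. \tag{16}$$
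*If also $a<Z(c,X)$, the pair can be chosen admissible.*

**Proof.** We write down a smooth function with the required behaviour and correct it to a polynomial. Use the variable $y=\sigma mw$, and put $f^\dagger(w)=\overline{f(-\bar w)}$. Fix
$$\theta'/\sigma<x_1<x_2<1<c<x_3<X,$$
with $v(x_3)>a$ in the case $a<Z$.

*Step 1: a cutoff.* Take even functions $\chi_1,\chi_2\in C_c^\infty(\mathbb R)$. Let $\chi_1=1$ on a large interval, $\chi_2=1$ for $|s|\le s_0-\delta$, and $\chi_2=0$ for $|s|\ge s_0$. Put
$$f_0(w)=\begin{cases}\chi_1(x)\chi_2(s),&s\le0,\\ \chi_1(x)\,(2\chi_1(s)-\chi_2(s)),&s\ge0.\end{cases}$$
Then $f_0=1$ near $[-X,X]$ and $f_0+f_0^*=2\chi_1(x)\chi_1(s)$. For small $\delta$ and a large enough interval, Lemma 2 gives $v>a$ where $\chi_1(x)\chi_2(s)$ varies, and $v_0>a$ where $\chi_1(x)\chi_1(s)$ varies. Hence
$$v_+>a\ \text{ on }\operatorname{supp}\bar\partial f_0,\qquad v_0>a\ \text{ on }\operatorname{supp}\bar\partial(f_0+f_0^*). \tag{17}$$

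*Step 2: weights.* Take small discs of equal radius around $\pm1,\pm c,\pm X$, away from $[-x_2,x_2]$, and then a small $\eta>0$. Modify each $v_j-a$, for $j\in\{0,+,-\}$, as follows.

1. Add $\eta\log|(w^2-1)(w^2-c^2)(w^2-X^2)|$.
2. In each disc, take the maximum with a common constant, chosen $\eta$ below the minimum of all three functions on the boundary circle.
3. Add $\frac\eta2\log(1+x^2+(1+|s|)^2)$.

Call the results $\varphi_j$, and let $\varphi=\min_j\varphi_j$. On $\mathbb R$ we have $\varphi=\varphi_0$. The truncation removes all singular points, so the $\varphi_j$ are Lipschitz. Their Laplacians are bounded below by a positive continuous function $\varpi$, and at infinity
$$\varphi_+=(\lambda+7\eta)\log|w|+\sigma s+\mathcal O(1). \tag{18}$$
On any given compact set, $\varphi_j$ can be made as close to $v_j-a$ as we wish. We therefore arrange the following:

- $\lambda+7\eta<\lambda_1$;
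- $\varphi_+$ and $\varphi_0$ are positive on the respective supports in (17);
- on $[-x_1,x_1]$, $\varphi_+<-a+\epsilon/2$ and $2\varphi_+<\varphi_0<\min(0,-a-d(c)+\epsilon/2)$;
- if $a<Z$, then $\varphi(x)\ge\kappa$ for real $|x|\ge x_3$.

Every point of the Riemann sphere has a neighbourhood in which one fixed weight is the maximum of the other two. This weight is $\varphi_+$ in the upper half-plane and near $(-c,c)$, and $\varphi_-$ in the lower half-plane. It is $\varphi_0$ for $|x|>c$ and near infinity. Near $\pm c$ the three weights coincide.

*Step 3: the $\bar\partial$ equation.* Define
$$\|f\|_\varphi=\sup_{\mathbb C}\max\big(|f|e^{-m\varphi_+},\,|f+f^*|e^{-m\varphi_0}\big).$$
Fix a disc $\mathcal B$. We claim that for large $m$ there is a real-linear operator $\mathcal S$, defined on smooth $g=-g^\dagger$ supported in $\mathcal B$, such that
$$\bar\partial\mathcal Sg=g,\qquad(\mathcal Sg)^\dagger=\mathcal Sg,\qquad\|\mathcal Sg\|_\varphi\le Cm\|g\|_\varphi. \tag{19}$$

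Give $\mathbb C^2$ the point-dependent norm with square
$$|z_1|^2e^{-2m\varphi_+}+|z_2|^2e^{-2m\varphi_-}+|z_1+z_2|^2e^{-2m\varphi_0},$$
and let $|\cdot|_*$ be the dual norm. In each neighbourhood from Step 2, the term with the largest $\varphi_j$ can be dropped at the cost of an absolute constant. The norm is then diagonal in a constant basis. To each component we apply Hörmander's inequality [7]
$$\int|\bar\partial\psi|^2e^{2m\varphi_j}\ge\frac m2\int\varpi|\psi|^2e^{2m\varphi_j},\qquad\psi\in C_c^\infty(\mathbb C).$$
(It follows by integration by parts for smooth weights, and by mollification for ours.) Use a finite partition of unity whose members are constant near infinity. For vector-valued $\psi$ we obtain
$$m\int\varpi|\psi|_*^2\le C\int|\bar\partial\psi|_*^2+C\int_{\mathcal K}|\psi|_*^2,$$
with $\mathcal K$ a fixed compact set. For large $m$ the last term is absorbed, and $\int_{\mathcal B}|\psi|_*^2\le\int|\bar\partial\psi|_*^2$.

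By duality, the $\bar\partial$ equation with right side $(g,g^*)$ has a solution whose weighted $L^2$ norm is at most that of $(g,g^*)$. The solution of minimal norm is smooth, depends linearly on the data, and inherits both symmetries. It thus has the form $(\mathcal Sg,(\mathcal Sg)^*)$. On discs of radius $1/m$ the functions $m\varphi_j$ vary by $\mathcal O(1)$, and the Cauchy–Pompeiu formula on these discs gives (19).

*Step 4: peak functions.* Put
$$\mathcal M(w)=(iw/R_0)^{n_0}e^{-i\sigma mw},$$
with $R_0$ so large that $|\mathcal M(w)|\le|w|^{2r+2}e^{m(\varphi-1)}$ for $|w|\le X$. By (18) there is $x_4>X+1$, independent of $m$, such that
$$|\mathcal M(x)|\ge m^2x^{2r+2}e^{m\varphi(x)} \tag{20}$$
for $x\ge x_4-1$.

There are $C_0,\varrho>0$ and, for each real $|t|\le x_4$, a complex affine function $\Lambda_t$ of uniformly bounded slope with $\Lambda_t(t)=\varphi(t)$ and
$$\operatorname{Re}\Lambda_t(w)-C_0|w-t|^2+\kappa|s|\le\Phi_t(w)\qquad(|w-t|\le\varrho).$$
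Here
$$\Phi_t=\begin{cases}\varphi-2\sigma|s|,&|t|\le x_2,\\ \varphi,&x_2<|t|\le x_3,\\ \varphi_+,&|t|>x_3.\end{cases}$$
We can take $\Lambda_{-t}=\Lambda_t^\dagger$, with real coefficients when $|t|\le x_3$.

To see this, use the truncation constant as a minorant if it is active at $t$. Otherwise $t$ is at a fixed distance from the six singular points, and we use one-sided Taylor expansions of the untruncated function. By Lemma 2, the normal derivatives of $\min(v,v_0)$ are nonnegative at such points of $(-X,X)$, and exceed $2\sigma$ on $(-1,1)$. For $|t|>x_3$, $v_+$ is harmonic near $t$ or is touched from below by the harmonic function $v$. The last modification in Step 2 supplies the term $\kappa|s|$.

Shrink $\varrho$ so that $4C_0\varrho\le\kappa$ and $\varrho<\min(x_2-x_1,1-x_2,x_3-c)$. Let $0\le\chi\le1$ be a radial cutoff, supported in $|w|<\varrho$ and equal to one near $0$. Put
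$$G_t(w)=\chi(w-t)\exp\big(m\Lambda_t(w)-2mC_0(w-t)^2\big).$$
Then
$$|G_t|\le e^{m\Phi_t-mC_0|w-t|^2},\qquad|\bar\partial G_t|\le e^{m\Phi_t-\kappa m}.$$
Moreover $|G_t(x)|\ge\kappa e^{m\varphi(x)}$ for $|x-t|\le1/m$, and $G_t\ge0$ on $\mathbb R$ when $|t|\le x_3$. With $t$ running over $\mathbb Z/m$, let
$$T_1=\sum_{|t|\le x_2}G_t,\qquad T_2=\sum_{x_2<|t|\le x_3}G_t,\qquad T_3=\sum_{x_3<|t|\le x_4}z_tG_t .$$
The coefficients satisfy $z_{-t}=\bar z_t$ and $|z_t|\le m^{-2}$, and are otherwise arbitrary until Step 7.

*Step 5: the polynomial.* For $\gamma=(\gamma_j,\gamma'_j)_{j=1}^l\in[-m^{-4},m^{-4}]^{2l}$, put $\gamma_{-j}=\gamma_j$, $\gamma'_{-j}=-\gamma'_j$ and
$$S_\gamma(y)=\sin^2y\,\Big[\sum_{j=0\text{ or }|j|>l}\frac1{(y-j\pi)^2}+\sum_{1\le|j|\le l}\Big(\frac{\gamma_j}{(y-j\pi)^2}+\frac{\gamma'_j}{y-j\pi}\Big)\Big].$$
Since $\sum_{j\in\mathbb Z}(y-j\pi)^{-2}=\sin^{-2}y$, this is an even entire function with $|S_\gamma(y)|\le Ce^{2|\operatorname{Im}y|}$. For $1\le j\le l$ we have $S_\gamma(j\pi)=\gamma_j$ and $S_\gamma'(j\pi)=\gamma_j'$. Also $S_\gamma-S_0=\mathcal O(m^{-3})$ in $C^2(\mathbb R)$.

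On $\mathbb R$ the first sum is at least $\kappa/m$. Near the points $j\pi$, $1\le|j|\le l$, it is convex and has bounded logarithmic derivative. Hence $S_0''\ge\kappa/m$ on intervals of a fixed small length around these points, and $S_0\ge\kappa/m$ elsewhere. For $|y|\ge Y$ we have $S_0\ge4/\pi^2$.

Set
$$f=S_\gamma(\sigma mw)T_1+T_2+T_3,\qquad f_1=\mathcal S\big(\bar\partial f+w^{-2r-2}\bar\partial f_0\big).$$
By Steps 2–4, $\|f_1\|_\varphi\le e^{-\kappa m}$, uniformly in $\gamma$ and $(z_t)$. For $T_3$ this uses $\varphi_0=\max(\varphi_+,\varphi_-)$ on its support. Define $P$ by
$$P(\sigma mw)e^{-i\sigma mw}=f_0+w^{2r+2}(f-f_1)+\mathcal M. \tag{21}$$
The right side is entire. By (18) and Liouville's theorem, $P$ is a polynomial of degree exactly $n_0$. Since $P^\dagger=P$, we have $P=p+iq$ with $p$ even and $q$ odd, both real.

*Step 6: the resonances.* Put $\mathcal F=(P(\sigma mw)e^{-i\sigma mw}-1)/w^{2r+2}$. Within distance $1/m$ of $[-x_1,x_1]$, the function $\mathcal F$ differs from $S_\gamma T_1$ by a term that is exponentially small in the norm of Step 3. So $|\mathcal F|\le m^Ce^{m\varphi_+}$ there, which proves the first bound in (16).

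By Cauchy's estimates, $q-\sin y$ is exponentially small in $C^1[-Y,Y]$. The zeros of $q$ in this interval are therefore $0$ and $\pm y_j$, where $y_j$ is exponentially close to $j\pi$ and continuous in $\gamma$.

On $[-x_1,x_1]$ write
$$\frac{p^2+q^2-1}{w^{2r+2}}=\mathcal F+\mathcal F^*+w^{2r+2}\mathcal F\mathcal F^*=2T_1\,(S_\gamma+\delta_\gamma). \tag{22}$$
Since $T_1\ge\kappa e^{m\varphi_0}$ and $2\varphi_+<\varphi_0$, the function $\delta_\gamma$ is exponentially small. Its third derivative is $\mathcal O(m^C)$, by Cauchy's estimates for the left side and direct differentiation of $T_1$. Interpolating between these two bounds shows that $\delta_\gamma$ is exponentially small in $C^2$.

With derivatives taken in $y$, the continuous map
$$\gamma\longmapsto\big((S_\gamma+\delta_\gamma)(y_j),\ (S_\gamma+\delta_\gamma)'(y_j)\big)_{j=1}^l$$
thus differs from the identity by an exponentially small amount. By Brouwer's theorem it has a zero in the cube. Fix this $\gamma$.

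The bounds on $S_0$ show that $S_\gamma+\delta_\gamma$ has zeros of order exactly two at $\pm y_j$, and is positive elsewhere for $|x|\le x_1$. So $R>0$ there, and $p(y_j)=(-1)^j$. On $[-Y,Y]$ we have $|q(y)|\ge\kappa\operatorname{dist}(y,\{0,\pm y_j\})$. Hence (22) gives $\Theta\le m^Cx^{2r}e^{m\varphi_0}$, which is the second bound in (16). The identity $1-p^2=q^2(1-\Theta)$ gives $(-1)^jp''(y_j)<0$.

*Step 7: positivity on the rest of the line.* For $x_1\le|x|\le x_3$,
$$S_\gamma T_1+T_2\ge\kappa e^{m\varphi},\qquad|T_3|\le Cm^{-1}e^{m\varphi},$$
while $\operatorname{Re}f_1$ and $\mathcal M$ are exponentially smaller than $e^{m\varphi}$. So the real part of (21) exceeds one, and $|P|>1$.

Now assume $a<Z$ and $x\ge x_3$. Wherever (20) holds, $\mathcal M$ dominates (21) and $|P|>1$. The remaining points form a set $\mathcal J\subset[x_3,x_4-1]$. On this set consider
$$\Xi=f_0+x^{2r+2}(T_2+T_3)+\mathcal M,$$
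which does not depend on $\gamma$. Within distance $1/m$ of $\mathcal J$ we have $|\Xi'|\le Cm^3e^{m\varphi}$.

Choose the $z_t$, $t>0$, independently and uniformly in the disc of radius $m^{-2}$. For $x\in\mathcal J$, condition on all coefficients except one with $|t-x|\le1/m$. This gives
$$\Pr\big(|\Xi(x)|\le m^{-10}e^{m\varphi(x)}\big)\le Cm^{-16}.$$
An $m^{-14}$-net of $\mathcal J$ needs only $\mathcal O(m^{14})$ points. So some choice of the $z_t$ gives $|\Xi|\ge\frac13m^{-10}e^{m\varphi}$ on all of $\mathcal J$. Make this choice before Step 6. Since $|f_1|\le e^{m\varphi-\kappa m}$ and $\varphi\ge\kappa$ on $\mathcal J$, we get $|P|>1$ there. By symmetry, $R>0$ on $\mathbb R$. ∎

### 4.3 Proofs of the upper bounds

**Proof of Theorem 3(a).** Choose $a$ with $\alpha<a<\min(A,Z)$. Lowering $c$ at fixed $X$ does not decrease $A$ or $Z$. Since $0\le2\beta-\alpha\le\alpha$, we can arrange
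$$1<c<X,\qquad2\beta-\alpha<d(c)<a .$$
All these strict inequalities persist for some $\lambda<2$ and $\sigma>\theta'$. Apply Proposition 6 with $n_0$ the largest odd integer below $2m-\ell_r$, and then Lemma 5.

The resulting method has order $r$ and at most $m$ stages. On $[-Y,Y]$ we have $|p|<1$ except at $0,\pm y_j$, where $K=\pm\mathrm{Id}$. Thus $y_*\ge Y>\theta$.

Lemma 5 changes neither $p$ nor $\phi$. By (3) and (16),
$$|\phi(y)/y-1|\le C|y/Y|^{2r}e^{-(a-\epsilon)m}.$$
For the methods of Lemma 5, $q$ is divisible by $y\omega$ and $Q$ by $y^{r+1}\omega$. The limit of $q/(y\omega)$ has no zero on $[-Y,Y]$. So $\Theta/y^{2r}$ converges uniformly there as the perturbation tends to zero. For a small enough perturbation, (3) and (16) give
$$\|E(y)\|\le C|y/Y|^re^{-(a+d(c)-\epsilon)m/2}.$$
Since $a>\alpha$ and $a+d(c)>2\beta$, the bounds on $\mu_k$ and $\nu_k$ follow for small $\epsilon$. ∎

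**Proof of Theorem 3(c).** For $X=c\in(1,2/\theta')$ the three integrals are positive, so $\beta_*>0$. Part (a) shows that $(\beta,\beta)$ is attainable for $\beta<\beta_*$. Together with $\|K-O\|\le\theta\mu_0+\nu_0$, this gives the upper bound for the limit. When $\alpha=\beta$, the proof of (b) has $n_1=1$ and uses only the bound on $\|K-O\|$. This gives the lower bound. ∎

**Proof of the existence statement in Theorem 4.** Choose
$$\theta'<\theta''<\sigma<\lambda<\lambda_1<2,\qquad\alpha<a<C_\lambda(\sigma).$$
For $1<c<X$ close to $1$ we have $d(c)<a<A(c,X)$. Apply Proposition 6 with $\theta''$ in place of $\theta'$ and $\epsilon<a-\alpha$. We make the pair admissible by changing only $q$.

Let $T(y)$ be the Chebyshev polynomial of degree $n_0$, evaluated at $y/y_l$. Since $n_0>y_l$, the function $\pi^{-1}(n_0\arcsin(t/y_l)-t)$ increases on $[0,y_l]$. Let $t_i$ be the points where it equals a positive even integer. Let $W$ be the multiple of $y\,\omega(y)\prod_i(y^2-t_i^2)^2$ whose leading coefficient has the modulus of that of $T$, with the sign chosen so that $Wq\ge0$ on $[-Y,Y]$.

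The zero counting functions of $W$ and $T$ differ by $\mathcal O(1)$. Integration by parts gives
$$\log|W(y)/T(y)|=\mathcal O(\log(m+|y|))\qquad\text{if }\operatorname{dist}(y,[-y_l,y_l])\ge1 .$$
Hence $|W|\ge|y|^{-C}|T|$ for real $|y|\ge Y$, where also $|q|\le2|T|$ by Chebyshev's inequality. By the maximum principle, $|W|\le e^{C\sqrt m}$ within distance one of $[-y_l,y_l]$. Since $W$ vanishes at the zeros of $q$ in that interval, $|W/q|\le e^{C\sqrt m}$ on $[-\theta,\theta]$.

Put
$$\tilde q=q+\Big(\frac{2y}{(\theta'+\theta'')m}\Big)^{2j}W,\qquad j=\lfloor(2-\lambda_1)m/4\rfloor .$$
For large $m$ we have $|\tilde q|\ge|q|$ on $[-Y,Y]$ and $|\tilde q|>1$ outside. So $(p,\tilde q)$ is admissible, and $\deg\tilde q<2m-\ell_r$. On $[-\theta,\theta]$ we have $0\le\tilde q/q-1\le|y/\theta|^{2r}e^{-\kappa m}$. Therefore
$$\tilde\Theta=1-(1-\Theta)q^2/\tilde q^2\le|y/\theta|^{2r}e^{-\kappa m}$$
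with a smaller $\kappa$. The phase is unchanged. We conclude by Lemma 5, as in the proof of Theorem 3(a). ∎

## 5 Comparisons and numerical examples

### 5.1 A comparison with the Chebyshev method

For $\lambda>\theta'$, the Chebyshev expansion of degree $\lambda m$ approximates $e^{-iy}$ on $[-\theta'm,\theta'm]$ with error $e^{-(C_\lambda(\theta')+o(1))m}$. Its usual implementation on a complex vector costs $\lambda$ times as much as one step of an $m$-stage method. The next result shows that the asymptotic gain from optimal splitting always lies between $4/3$ and $2$. The range observed in [3] was 1.4 to 2.

**Proposition 7.** *For every $\theta'\in(0,2)$,*
$$C_{4/3}(\theta')<\beta_*(\theta')<C_2(\theta').$$
*Neither $4/3$ nor $2$ can be improved uniformly in $\theta'$.*

**Proof.** For $c>1$ we have $A(c,X)\le A(c,c)<A(1,1)=C_2(\theta')$. Since $A(c,c)$ is nonincreasing and $d(c)\to0$ as $c\to1$, the upper bound follows.

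For $\theta'\ge4/3$ the lower bound says $\beta_*>0$. Otherwise take $X=c$ with $c^2=1+4/(9\theta'^2)$. Then $h(is)>\frac43-\theta'\sqrt{1+s^2}$, so $A>C_{4/3}$. The substitution $x=(t+1/t)/2$ gives
$$(2\theta'\xi)^2=\tfrac{16}9-\theta'^2(t-1/t)^2 .$$
Comparison with (6) yields $d>C_{4/3}$. On $[1,c]$ we also get $\theta'\xi\le2/3$, so $h\ge2\theta'\xi$ and $Z\ge d$.

If $\lambda<2$, then $C_\lambda(\theta')=0<\beta_*(\theta')$ for $\theta'\in[\lambda,2)$. So $2$ is optimal. Finally, $A>0$ implies $\theta'c<2$, and then
$$\min(A,d)\le\min(2-\theta'c,\,2\theta'c)\operatorname{arsinh}(2/\theta')\le\tfrac43\operatorname{arsinh}(2/\theta').$$
Since $C_\lambda(\theta')\sim\lambda\log(1/\theta')$ as $\theta'\to0$, the constant $4/3$ is optimal too. ∎

### 5.2 The numerically optimized schemes

Suppose $c$ solves $A(c,c)=d(c)$ and $Z(c,c)\ge d(c)$. Then $\beta_*=d(c)$, by monotonicity. The table gives approximate values obtained in this way. Its last column is the error $\sup_{|y|\le\theta}\|K-O\|$ reported in [3, Table 1]. These numbers are illustrations and are not used in any proof.

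| $\theta'$ | $c$ | $\beta_*(\theta')$ | $m$ | $e^{-\beta_*m}$ | error in [3] |
|---|---|---|---|---|---|
| 1.0 | 1.207 | 0.683 | 20 | $1.2\cdot10^{-6}$ | $4.1\cdot10^{-7}$ |
| 1.0 | 1.207 | 0.683 | 50 | $1.5\cdot10^{-15}$ | $4.5\cdot10^{-15}$ |
| 1.2 | 1.120 | 0.465 | 40 | $8\cdot10^{-9}$ | $2.1\cdot10^{-8}$ |
| 1.2 | 1.120 | 0.465 | 60 | $8\cdot10^{-13}$ | $1.5\cdot10^{-12}$ |
| 1.4 | 1.065 | 0.291 | 40 | $9\cdot10^{-6}$ | $1.5\cdot10^{-5}$ |
| 1.4 | 1.065 | 0.291 | 60 | $2.5\cdot10^{-8}$ | $8.4\cdot10^{-8}$ |

The last two columns agree within a factor of four, over more than nine orders of magnitude.

## 6 Concluding remarks

Symplecticity forces $|P|\ge1$ on the whole real line, and requires $|P|-1$ to be as small as the square of the error on the interval of approximation. These two constraints determine $\beta_*(\theta')$. Stability and any fixed order of accuracy cost nothing further in the exponent.

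The results are asymptotic in $m$. The proofs give no explicit threshold for $m$, and no bound on $\sum_j(|a_j|+|b_j|)$, which matters for rounding errors. For $\alpha>2\beta$, Theorem 4 identifies the supremum of the possible $\alpha$, but the full trade-off between the two exponents in that range remains open.
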